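# SAMPLING ADDS ONE TO THE DENOMINATOR: A SHORT PROOF OF BOUNDED ERROR UNDER ACCUMULATE-SUBSAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model retrained on a fixed-size subsample of a growing synthetic pool sees less real data at every generation. Anonymous (2026) show that, for a memorizing model with an unbiased generator, the limiting error nevertheless obeys an explicit bound, of order $T^{-c}$ on a Zipf corpus of size $T$. Their proof uses a martingale, its quadratic variation, a convergence theorem and Cantelli's inequality. We give a proof that uses none of these. A binomial count $B$ of mean $\mu$ satisfies $\mathbb{E}e^{-B/b}\le e^{-\mu/(b+1)}$, and convexity of $1/x$ carries this estimate across a generation. It follows that an item of probability $p_i$ is missing from any given training set with probability at most $e^{-Tp_i/(2+C_k)}$, where $C_k<2$ is the constant of the original theorem. That theorem follows with its constants unchanged, at every generation rather than in the limit, and with one of its two terms deleted.

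## 1 INTRODUCTION

Training a generative model on its predecessor's output erases rare events (Shumailov et al., 2024). Keeping all earlier data limits the damage (Gerstgrasser et al., 2024), but the training set then grows without bound. The accumulate-subsample workflow of Kazdan et al. (2025) keeps the data and fixes the budget. It starts from $T$ real samples, adds $kT$ synthetic samples per generation, and trains each model on $T$ samples from the resulting pool.

Anonymous (2026, Theorem 1) bound the error of this workflow. Let $E_n$ be the mass, under the true distribution $p$, of the items that model $n$ has not seen. For an unbiased generator their theorem reads

$$\limsup_{n\to\infty}\mathbb{E}[E_n]\le\sum_i p_i\left[\frac{4C_k}{4C_k+Tp_i}+e^{-Tp_i/2}\right],\qquad C_k=\sum_{m\ge1}\frac{k(1+k)}{(1+mk)^2}, \tag{1}$$

and both terms are $\Theta(T^{-c})$, with $c=1-1/\beta$, when $p_i\propto i^{-\beta}$.

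Their argument, the only one we know of, ends by bounding $\mathbb{E}e^{-Z_n}$, where $Z_n$ is an item's expected training count given the pool. It gets there through the mean, the variance and the limit of $Z_n$. We avoid all three, because the family $\mathbb{E}e^{-Z_n/b}$, $b>0$, satisfies a recursive inequality of its own.

This paper makes two contributions. **A shorter proof.** The bound follows from one induction, whose only analytic inputs are $1+x\le e^x$ and the convexity of $1/x$ (Lemmas 1, 2). **A stronger conclusion from the same lines.** The probability of missing an item decays exponentially in $Tp_i$, where Eq. (1) gives $1/(Tp_i)$. The bound holds at every $n$ and includes the randomness of the real corpus (Theorem 1). On a Zipf corpus the error itself is $\Theta(T^{-c})$, uniformly in $n$ and $k$ (Corollary 1).

## 2 RELATED WORK

**Bounds under accumulation.** Gerstgrasser et al. (2024) bound the risk of linear regression trained on the whole pool. Dey & Donoho (2024) extend that bound to exponential families and leave the subsampled workflow open. Kanabar & Gastpar (2025) bound the squared error of the pooled empirical distribution, and Riis (2026) computes the mean and variance of a token's frequency when a fixed fraction of the corpus is regenerated. These results control second moments. The missing-mass bound (1), the normalized count $Z_n$ and the constant $C_k$ are due to Anonymous (2026). The memorization model and its $T^{-c}$ rate on real data are due to Hutter (2021).

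**Generating functions and extinction.** Bounding a generating function by a fractional linear map, so that composition becomes addition of reciprocals, is a classical device for branching processes (Agresti, 1974; 1975; Kersting, 2017). The work closest in method to ours is Suresh et al. (2025), on the workflow that discards old data. By iterating $x\mapsto1-e^{-x}$, they show that a symbol seen $\lambda$ times is forgotten after $n$ rounds with probability at most $e^{-\lambda/n}$. Lemma 1 is the one-step form of that estimate, and we claim no novelty for it. What we add is Lemma 2: when each batch is merged into a growing pool, convexity turns the unit increments of the denominator into the terms of $C_k$.

## 3 SETTING AND THEORY

**Setting.** We use the process of Anonymous (2026, Section 3 and Appendix A). Let $p$ be a distribution on a countable set of items, let $T$ and $kT$ be positive integers, and put $r_n=1+nk$. The initial pool consists of $T$ independent draws from $p$. Model $n$ memorizes $T$ uniform draws from the pool, whose size is then $Tr_n$. It adds to the pool $kT$ independent draws from the empirical distribution of its training set. This is the unbiased generator.

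Fix an item $i$. Write $r_nZ_n$ for its count in the pool, $X_n$ for its count in the training set, and $G_n$ for its count in the batch that model $n$ generates. Let $\mathcal F_n$ be the history before training set $n$ is drawn. Then

$$Z_0\sim\mathrm{Bin}(T,p_i),\qquad X_n\mid\mathcal F_n\sim\mathrm{Bin}(T,Z_n/T),\qquad G_n\mid\mathcal F_n,X_n\sim\mathrm{Bin}(kT,X_n/T),$$

and $r_{n+1}Z_{n+1}=r_nZ_n+G_n$. Restoring the item index, the expected error is $\mathbb{E}[E_n]=\sum_ip_i\Pr(X_n^{(i)}=0)$.

The summand of $C_k$ is decreasing in $m$, has integral $1$ over $[1,\infty)$, and equals $k/(1+k)$ at $m=1$. Hence

$$1\le C_k<2. \tag{2}$$

### 3.1 THE BOUND AT EVERY GENERATION

**Lemma 1 (one sample).** *If $B$ is binomial with mean $\mu$, then $\mathbb{E}e^{-B/b}\le e^{-\mu/(b+1)}$ for every $b>0$.*

A sampled count can therefore be replaced by its mean, at the price of adding one to the denominator.

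**Lemma 2 (all generations).** *For every $n\ge0$ and $b>0$, $\mathbb{E}[e^{-Z_n/b}\mid Z_0]\le e^{-Z_0/(b+C_k)}$.*

Each generation samples twice, once to train and once to generate. Batch $m$ makes up only a fraction $k/r_m$ of the enlarged pool, and this reduces the price of its two samples to $k(1+k)/r_m^2$. Both lemmas are proved in Appendix A.

**Theorem 1** (Error at every generation)**.** *Under accumulate-subsample with an unbiased generator, for every $n\ge0$,*

$$\mathbb{E}[E_n]\;\le\;\sum_ip_i\,e^{-Tp_i/(2+C_k)}\;\le\;\sum_ip_i\,\frac{4C_k}{4C_k+Tp_i}. \tag{3}$$

*In particular, Eq. (1) holds.*

The proof is one chain of inequalities (Appendix A). The denominator $2+C_k$ collects one unit for drawing the real corpus, one for drawing the last training set, and $C_k$ for everything in between. By Eq. (2) it is less than $4$. Every model in the sequence is thus at least as accurate, in expectation, as one that memorizes a fresh real sample of Poisson size with mean $T/4$.

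### 3.2 THE RATE ON A ZIPF CORPUS

**Corollary 1** (Zipf scaling)**.** *Let $p_i\propto i^{-\beta}$ for $i\ge1$, with $\beta>1$, and put $c=1-1/\beta$. Each of the two terms in Eq. (1) is $\Theta(T^{-c})$, and so is $\mathbb{E}[E_n]$. The implied constants depend only on $\beta$.*

The proof is the usual split at the rank where $Tp_i$ is of order one (Hutter, 2021; Anonymous, 2026), done once for all three quantities. Theorem 1 and Corollary 1 together contain every assertion of the original theorem.

## 4 COMPARISON WITH THE MARTINGALE PROOF

**Steps removed.** Table 1 sets the two arguments side by side. The original could be trimmed by applying Cantelli's inequality at each $n$, which avoids the limit. That version would still need both moment computations, the tail inequality and the case split, and its bound on an item would still decay only as $1/(Tp_i)$.

Table 1: What each proof uses to bound $\mathbb{E}e^{-Z_n}$.

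| step | Anonymous (2026) | this paper |
|---|---|---|
| one generation | martingale identity; conditional variance by the law of total variance | Lemma 1 twice; convexity of $1/x$ |
| many generations | sum the quadratic variation | sum the increments of $b$ |
| passage to the limit | $L^2$ bound, uniform integrability, martingale convergence, exchange of limit and sum | not needed |
| from moments to $\mathbb{E}e^{-Z}$ | Cantelli's inequality; split on $\{Z_\infty\le Z_0/2\}$ | not needed |

**The real corpus.** The original setting draws the real corpus from $p$, while the original proof substitutes $Z_0=Tp_i$. Its bound is convex in $Z_0$, so Jensen's inequality does not justify the substitution. Here the random $Z_0$ costs one more use of Lemma 1. If $Z_0=Tp_i$ is instead taken as the definition, that use is omitted and Theorem 1 holds with $1+C_k$ in place of $2+C_k$.

**Subsampling without replacement.** The original proof takes $X_n$ to be binomial, as we have. Theorem 1 also holds for training sets drawn without replacement. Hoeffding (1963, Theorem 4) shows that, for continuous convex $f$, the expectation of $f$ of a sample sum from a finite population is no larger without replacement than with it. Taking $f(x)=e^{-x/b}$ gives Lemma 1 for $X_n$ given $\mathcal F_n$, and letting $b\downarrow0$ gives $\Pr(X_n=0\mid\mathcal F_n)\le e^{-Z_n}$. The proof uses nothing else about the law of $X_n$. Only this extension relies on a cited result.

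## 5 LIMITATIONS AND CONCLUSION

**Scope.** Like the theorem it reproves, Theorem 1 concerns the missing mass of a memorizing learner with an unbiased generator. It does not cover tempered sampling, neural models or the parametric risk studied by Dey & Donoho (2024). The propositions and experiments of Anonymous (2026) on held-out perplexity are separate from their theorem, and we do not revisit them. **Constants.** Corollary 1 shows that the rate in $T$ is exact. We do not claim that $2+C_k$ is the best denominator.

**Conclusion.** The chance that an item is missing is controlled by an exponential moment, and accumulate-subsample acts on the bound for that moment by shifting one parameter. The shifts sum to $C_k$. Following them proves the bounded-error theorem directly and sharpens it to an exponential bound at every generation.

## A PROOFS

**Proof of Lemma 1.** From $e^{1/b}\ge1+1/b$ we get $1-e^{-1/b}\ge1/(b+1)$. So for $B\sim\mathrm{Bin}(m,q)$,

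$$\mathbb{E}e^{-B/b}=\big(1-q(1-e^{-1/b})\big)^m\le e^{-mq/(b+1)}.\qquad\square$$

**Proof of Lemma 2.** Write $r=r_{n+1}$, so that $Z_{n+1}=(1-k/r)Z_n+G_n/r$. Apply Lemma 1 to $G_n$ with parameter $rb$, and then to $X_n$ with parameter $(rb+1)/k$:

$$\mathbb{E}\big[e^{-G_n/(rb)}\mid\mathcal F_n\big]\le\mathbb{E}\big[e^{-kX_n/(rb+1)}\mid\mathcal F_n\big]\le e^{-kZ_n/(rb+1+k)}.$$

Therefore

$$\mathbb{E}\big[e^{-Z_{n+1}/b}\mid\mathcal F_n\big]\le\exp\left(-Z_n\left[\frac{1-k/r}{b}+\frac{k/r}{b+(1+k)/r}\right]\right)\le\exp\left(-\frac{Z_n}{b+k(1+k)/r^2}\right),$$

where the last step is convexity of $1/x$ with weights $1-k/r$ and $k/r$. This holds for every $b>0$, so it can be iterated from generation $n$ down to generation $0$. The denominator grows in total by $\sum_{m=1}^nk(1+k)/r_m^2\le C_k$. $\square$

**Proof of Theorem 1.** By Lemma 2 with $b=1$, and then Lemma 1 for $Z_0$,

$$\Pr(X_n=0)=\mathbb{E}\big[(1-Z_n/T)^T\big]\le\mathbb{E}e^{-Z_n}\le\mathbb{E}e^{-Z_0/(1+C_k)}\le e^{-Tp_i/(2+C_k)}\le\frac{4C_k}{4C_k+Tp_i}. \tag{4}$$

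The last step uses $2+C_k\le4C_k$, from Eq. (2), and $e^{-x}\le1/(1+x)$. Multiply by $p_i$ and sum over $i$. $\square$

**Proof of Corollary 1.** Let $u_i$ stand for any one of $4C_k/(4C_k+Tp_i)$, $e^{-Tp_i/2}$ and $\Pr(X_n^{(i)}=0)$. In each case, using Eq. (2),

$$1-Tp_i\le u_i\le\min\{1,\;8/(Tp_i)\}.$$

In the third case the upper bound comes from Eq. (4). The lower bound holds because an item absent from the real corpus never appears, so that $u_i\ge(1-p_i)^T$.

Put $J=\lceil(2T)^{1/\beta}\rceil$. Since $p_i\le i^{-\beta}$, we have $Tp_i\le1/2$ for $i>J$. Hence

$$\frac12\sum_{i>J}p_i\;\le\;\sum_ip_iu_i\;\le\;\frac{8J}{T}+\sum_{i>J}p_i.$$

Finally $J/T=\Theta(T^{-c})$, and comparison with an integral gives $\sum_{i>J}p_i=\Theta(J^{1-\beta})=\Theta(T^{-c})$. All implied constants depend only on $\beta$. $\square$
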